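# On the Time Needed to Approximate Multidimensional k-Anonymity with Local Recoding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much time it takes to improve the $6d$-approximation of Du, Xia, Tao, Zhang and Zhu for $k$-anonymizing $n$ points in $d$ dimensions with the smallest maximum perimeter. First, we prove that under the Exponential Time Hypothesis, every ratio $\rho\le d^{1/2-\varepsilon}$ requires doubly exponential time. Specifically, $2^{2^{cd/\rho^{1+\varepsilon}}}n^{O(1)}$ steps do not suffice, for some $c=c(\varepsilon)>0$. The bound holds for binary tables with at most $d/\rho$ ones per row, and on those tables its top exponent is optimal up to a factor $O(\rho^{\varepsilon}\log 2\rho)$. Then, we show that the range of $\rho$ is nearly the largest possible. On arbitrary numeric data, a randomized algorithm attains ratio $O(\sqrt{d\log d})$ in expected time $2^{O(\sqrt{d\log d})}$ times a polynomial.

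## 1 Introduction

A table is $k$-anonymous if each published combination of quasi-identifier values is shared by at least $k$ records. Local recoding achieves this by clustering the records and replacing each one with the bounding rectangle of its cluster. Table 1 shows an example with four yes/no attributes, in which each person loses one attribute.

| Person | Original values | Published values |
|---|---|---|
| Ines | 1, 1, 0, 0 | 1, [0,1], 0, 0 |
| Jun | 1, 0, 0, 0 | 1, [0,1], 0, 0 |
| Kofi | 0, 0, 1, 1 | 0, 0, [0,1], 1 |
| Lena | 0, 0, 0, 1 | 0, 0, [0,1], 1 |

*Table 1. A binary table and a 2-anonymous recoding.*

Du et al. [6] proposed minimizing the largest perimeter of a published rectangle. They showed that ratios below $5/4$ are NP-hard, gave an $O(dn^2)$-time algorithm with ratio $6d$, and asked for better ratios and running times.

Tables usually have far fewer attributes than records. It is therefore natural to spend $2^{O(d)}n^{O(1)}$ time, or even the $n^{O(d)}$ time needed to list all bounding rectangles, in the hope of a constant or logarithmic ratio. We show that much more time is needed. Our results are the following.

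- Under the Exponential Time Hypothesis (ETH), ratio $\rho\le d^{1/2-\varepsilon}$ needs time doubly exponential in $d/\rho^{1+\varepsilon}$ (Theorem 1). In particular, every constant ratio needs time $2^{2^{\Omega(d)}}$ on binary tables, which is also enough to solve them exactly.
- On the sparse binary tables used in the proof, this trade-off is nearly tight for every $\rho$ in that range (Theorem 3).
- Just above $\rho=\sqrt d$, the required time drops by a full exponential, even for general numeric data (Theorem 4).

Section 2 fixes notation. Section 3 proves the lower bound, and Section 4 gives the two algorithms. Section 5 discusses earlier work and the limits of the results.

## 2 Problem Definition

A *table* $S$ is a multiset of $n\ge k$ points, or *rows*, in $\mathbb Q^d$. We write $[j]=\{1,\dots,j\}$, and $\log$ has base 2.

**Definition 1 (Size)** The *size* of a cluster is the sum of the side lengths of its minimum bounding rectangle (MBR).

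This is the perimeter up to a factor depending only on $d$, so approximation ratios are unaffected. For binary rows, the size is the number of columns that are not constant on the cluster.

**Problem 1 (OPT-$k$-AP [6])** Given $S$ and $k$, partition $S$ into clusters of at least $k$ rows so as to minimize the largest size. The optimal value is denoted OPT.

**Definition 2 (Sparse Table)** A table is *$\rho$-sparse* if its rows lie in $\{0,1\}^d$ and each has at most $d/\rho$ ones.

Both $k$ and $d$ are part of the input. ETH [8] implies that 3SAT on $v$ variables has no $2^{o(v)}$-time algorithm.

## 3 Hardness of the Problem

Our main result is Theorem 1. It follows from Theorem 2, which packs a formula into very few columns while creating a large gap.

**Theorem 1** *Assume ETH. For every $\varepsilon\in(0,1/2)$ there is $c>0$ with the following property. Let $\rho=\rho(d)$ be a nondecreasing, polynomial-time computable integer function with $1\le\rho(d)\le d^{1/2-\varepsilon}$. Then no algorithm for OPT-$k$-AP attains ratio $\rho$ on $\rho$-sparse tables in time*
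$$n^{O\left(2^{cd/\rho^{1+\varepsilon}}\right)}.$$
*In particular, none does so in time $2^{2^{cd/\rho^{1+\varepsilon}}}n^{O(1)}$.*

**Theorem 2** *For every $\varepsilon>0$ there is $C$ with the following property. Given a 3CNF formula with $N\ge2$ clauses and integers $\rho\ge1$ and $d\ge C\rho^{1+\varepsilon}(\rho+\log N)$, one can compute in deterministic time $2^{O(d)}$ a $\rho$-sparse table with $d$ columns and positive integers $k,D$ such that*

1. *if the formula is satisfiable, then $\mathrm{OPT}\le D$;*
2. *otherwise, $\mathrm{OPT}>\rho D$.*

*Proof of Theorem 1.* Let $F(d)=d/\rho(d)^{1+\varepsilon}$. Then $\sqrt d\le F(d)\le d$ and $F(d)\le 2F(d-1)$. Given a formula, take the least $d$ with $F(d)\ge2C\log N$.

For large $N$ we have $F(d)\le4C\log N$ and $d=O(\log^2N)$. Also $F(d)\ge d^\varepsilon\rho\ge2C\rho$. Thus Theorem 2 applies and gives a table with $n=2^{O(\log^2N)}$ rows.

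A $\rho$-approximation on this table decides satisfiability. With $c=1/(20C)$, it takes time $2^{O(N^{1/5}\log^2N)}$. This is $2^{o(v)}$, since a formula on $v$ variables has $O(v^3)$ distinct clauses. ∎

The same proof excludes randomized algorithms under randomized ETH. For constant $\rho$ the reduction takes polynomial time, so every constant ratio is NP-hard when $d$ is part of the input.

The rest of this section proves Theorem 2. We first encode the formula as a covering problem, in which *patterns* must pass *tests*. We then place a copy of all the tests at each of many *sites*. A cluster of small size will touch few sites, and at almost all of them it will do no more than a single pattern could. A good partition therefore yields a small cover at some site.

### 3.1 Tools and parameters

We use two published results.

**Repeated games [7, 12].** Feige's gap version of 3SAT-5 gives a clause–variable game of size $N^{O(1)}$ with at most 7 labels per vertex. Its value, the largest fraction of edges that accept a labeling, is 1 if the formula is satisfiable. Otherwise it is at most an absolute constant below 1.

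Take three copies of each clause and five of each variable, joining all copies of adjacent vertices. This preserves the value and gives a simple 15-regular bipartite *base graph*. We identify its vertices with distinct vectors in $\mathbb F_2^\nu$, where $\nu=O(\log N)$.

In the $\ell$-fold repetition, vertices, edges and labels are $\ell$-tuples. By Raz's theorem, its value in the unsatisfiable case is at most $2^{-c_0\ell}$, for an absolute constant $c_0>0$. Let $E$ be its edge set and $N_1$ its number of vertices per side. Each vertex meets a $1/N_1$ fraction of $E$.

**Shearer's inequality [4].** Let $A$ be a finite set of tuples, and let $A_1,\dots,A_\kappa$ be its projections on $\kappa$ sets of coordinates. If every coordinate belongs to at least $r$ of these sets, then $|A|^r\le\prod_i|A_i|$.

We also need a standard probabilistic construction of dispersers.

**Lemma 1** *Let $|\Omega|<2^K$ and $H\ge1$. In time $2^{O(HK)}$ one can find maps $g_1,\dots,g_K:\Omega\to[H]$ such that $\sum_i|g_i(X)|>KH/4$ for every $X\subseteq\Omega$ with $|X|\ge H$.*

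*Proof.* Choose the maps at random. Fix $X$ with $|X|=H$, and sets $A_i\subseteq[H]$ with $\sum|A_i|\le KH/4$. By the AM–GM inequality, the probability that $g_i(X)\subseteq A_i$ for all $i$ is at most $4^{-KH}$. The expected number of such violations is at most $|\Omega|^H2^{KH}4^{-KH}<1$. The method of conditional expectations finds maps with none. ∎

**Parameters.** Fix an integer $a\ge4$ with $7/(a-2)\le\varepsilon$. Let $q$ be the least power of two with $q\ge q_0$ and $q^{a-2}\ge24\rho$, where $q_0$ is a large constant depending only on $a$. Put
$$T=q^a,\quad L=q^{a+1},\quad s=q^{a+2},\quad H=192L,\quad r=5a^2,\quad\kappa=r+5a.$$
Note that $L^r=T^\kappa$ and $sT=L^2$.

Let $\ell$ be the least integer with $2^{-c_0\ell}<1/(4H^2)$, and put
$$h=a(\kappa+2\ell)+a+2,\qquad m=6\ell N_1.$$
Both $\ell$ and $h$ are $O(\log q)$. For large $q_0$ we therefore have
$$h\le\sqrt q,\quad(h\log q+1)^r\le q,\quad90\ell^2\le q,\quad6\ell H\le s<2^q,$$
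$$6\ell(1+\ell\nu)\le q\log N,\qquad 2^\kappa q^{-(5a+1)/2}\le\frac1{4L^2}.$$

### 3.2 Patterns and tests

Apply Lemma 1 to the at most $7^\ell$ labels of the repeated game, obtaining maps $g_1,\dots,g_{3\ell}$ into $[H]$. A *block* is a pair $b=(\sigma,i)$, where $\sigma\in\{1,2\}$ is a side of the graph and $i\in[3\ell]$.

Let $W$ be the $\mathbb F_2$-space of vectors $y$ that have, for each block $b$,

- a flag bit $y_b$;
- $\ell$ names $y_b^1,\dots,y_b^\ell\in\mathbb F_2^\nu$;
- $H$ label bits $y_{b,u}$, for $u\in[H]$.

Thus $\dim W\le\omega:=s+q\log N$.

A *pattern* is a vector $y\in W$ with $\sum_by_b=1$ and with $\sum_uy_{b,u}=y_b$ for every $b$. The patterns form an affine subspace $\mathcal A$. Let $\mathcal C$ be its direction space.

A *probe* is one of the following linear maps on $W$:

- a *name probe* $y\mapsto y_b^j+y_b\,v$, for a block $b$, an index $j\in[\ell]$ and a base vertex $v$;
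- a *label probe* $y\mapsto y_{b,u}$. There are at most $s$ of these.

A *test* consists of an edge $(v_1,v_2)\in E$ and sets $Y_b\subseteq[H]$, one for each block, that satisfy this condition: for every label pair $(\theta_1,\theta_2)$ accepted by the edge, some block has $g_i(\theta_\sigma)\notin Y_{\sigma,i}$.

For each block $b=(\sigma,i)$, the test has the name probes $y_b^j+y_b\,v_\sigma[j]$ for $j\in[\ell]$, and the label probes $y_{b,u}$ for $u\in Y_b$.

A pattern *passes* a test if all probes of the test vanish on it. A set of patterns *serves* an edge if every test on that edge is passed by some pattern in the set.

**Lemma 2**

*(a) If the formula is satisfiable, there are $m$ patterns $y^{v,i}$, indexed by vertices $v$ and $i\in[3\ell]$, such that every test is passed by some $y^{v,i}$ with $v$ an endpoint of its edge.*

*(b) Otherwise, any set of at most $3Lm$ patterns serves fewer than half of the edges.*

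*Proof.* (a) Fix a labeling $\theta$ accepted by all edges. For $v$ on side $\sigma$, let $y^{v,i}$ vanish outside block $(\sigma,i)$. In that block it has flag 1, names $v[1],\dots,v[\ell]$, and a single nonzero label bit, at $g_i(\theta(v))$.

Given a test on $(v_1,v_2)$, choose a block with $g_i(\theta(v_\sigma))\notin Y_{\sigma,i}$. Then $y^{v_\sigma,i}$ passes the test.

(b) For each pattern in the set, choose a block $b=(\sigma,i)$ with $y_b=1$ and an index $u$ with $y_{b,u}=1$. If the names in that block form a vertex $v$ on side $\sigma$, insert $u$ into a list $A(v,i)$. If the pattern passes a test on $(v_1,v_2)$, then necessarily $v=v_\sigma$ and $u\notin Y_b$.

Call a label $\theta$ a *candidate* for $v$ if $g_i(\theta)\in A(v,i)$ for all $i$. Every served edge accepts a pair of candidates. Otherwise the sets $Y_{\sigma,i}=A(v_\sigma,i)$ would form a test that no pattern in the set passes.

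The lists have total length at most $18\ell LN_1$. Hence at most $N_1/8$ vertices have $\sum_i|A(v,i)|>3\ell H/4=144\ell L$, and they meet at most $1/8$ of the edges. By Lemma 1, every other vertex has fewer than $H$ candidates.

If half of the edges were served, random candidates would satisfy an expected fraction of at least $3/(8H^2)$. This contradicts the choice of $\ell$. ∎

### 3.3 The table

**Sites.** Let $B$ be the set of univariate polynomials over $\mathbb F_q$ of degree less than $h$, viewed as an $\mathbb F_2$-space of dimension $h\log q$. Let $P$ be the space of functions $B\to\mathbb F_2$ of $\mathbb F_2$-degree at most $r$. Then $\dim P\le q$. For $\alpha,\gamma\in\mathbb F_q$, put
$$P_{\alpha,\gamma}=\{f\in P: f(x)=0\text{ for all }x\in B\text{ with }x(\alpha)=\gamma\}.$$

For $\beta\in B$, let $Z_\beta$ be the set of linear maps $z:P\to W$ with $z(1)=0$ such that, for all $f\in P$,
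$$z(f)\in\mathcal A\ \text{ if }f(\beta)\ne f(0),\qquad z(f)\in\mathcal C\ \text{ otherwise.}$$
A *site* is a pair $(\beta,z)$ with $z\in Z_\beta$. For any fixed pattern $y$, the relation
$$z(f)=z_0(f)+\bigl(f(\beta)+f(0)\bigr)\,y\tag{1}$$
is a bijection between $z_0\in Z_0$ and $z\in Z_\beta$. So there are $|B||Z_0|$ sites.

**Features.** Create one *record* for every site $(\beta,z)$ and every test. It has the following *features*:

- a *view* $\bigl(\alpha,\ \beta(\alpha),\ z|_{P_{\alpha,\beta(\alpha)}}\bigr)$ for each $\alpha\in\mathbb F_q$;
- a *probe feature* $(\lambda,\lambda\circ z)$ for each probe $\lambda$ of the test.

Features of label probes are called *short*. Views and features of name probes are called *long*. Put $K=3q\lceil\omega/s\rceil$. The number of possible short features is at most $s2^q<2^K$. The number of possible long features is at most
$$q^22^{q\omega}+q2^{(q+1)\omega}<2^{3q\omega}\le2^{sK}.$$

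**Columns.** By Lemma 1, choose $K$ maps from the short features to $[sT]$, and $sK$ maps from the long features to $[T]$. Create one column for each of these maps and each value in its range. A record has a 1 in that column exactly when the map sends one of its features to that value.

The number of columns is
$$2sKT\le12q^{a+1}\omega=12\left(q^{2a+3}+q^{a+2}\log N\right).$$
Since $q=O(\rho^{1/(a-2)})$, this is at most $C\rho^{1+\varepsilon}(\rho+\log N)$ for a suitable $C$. Pad with zero columns to reach $d$.

Set $D=3q^2sK$. Any $2q^2$ long features and $s$ short features together switch on at most $D$ columns. In particular, every record has at most $D$ ones. From $q^{a-2}\ge24\rho$ we get
$$(\rho+1)D\le sKT/4,\tag{2}$$
so $D\le d/\rho$.

**Rows.** Let $k$ be the number of records plus one. The table consists of the records and $k\,m|Z_0|$ all-zero rows. It is $\rho$-sparse, and every feasible partition has at most $m|Z_0|$ clusters. All the sets above have cardinality $2^{O(d)}$, and each use of Lemma 1 takes time $2^{O(d)}$.

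**Lemma 3** *If the formula is satisfiable, then $\mathrm{OPT}\le D$.*

*Proof.* Create a cluster for each triple $(v,i,z_0)$ with $z_0\in Z_0$, and give it $k$ zero rows. For a record at $(\beta,z)$, choose a pattern $y=y^{v,i}$ passing its test, as in Lemma 2(a). Determine $z_0$ from (1), and put the record in cluster $(v,i,z_0)$.

Fix a cluster. Every probe $\lambda$ of its records has $\lambda(y)=0$, so $\lambda\circ z=\lambda\circ z_0$. Each probe therefore contributes at most one feature. There are at most $s$ label probes. At most $15\cdot6\ell^2\le q$ name probes occur, because all edges in the cluster meet $v$ and the base graph has degree 15.

If $\beta(\alpha)=\gamma$ and $f\in P_{\alpha,\gamma}$, then (1) reads $z(f)=z_0(f)+f(0)y$. So the cluster has at most one view for each pair $(\alpha,\gamma)$.

In total the cluster has at most $2q^2$ long and $s$ short features, and its size is at most $D$. ∎

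### 3.4 Clusters of small size

The next lemma says that a few random views tell different maps apart. Fix $\beta\in B$ and $\alpha_1,\dots,\alpha_\kappa\in\mathbb F_q$. For an $r$-subset $I\subseteq[\kappa]$, let $P_I\subseteq P$ be spanned by the functions
$$x\mapsto\prod_{i\in I}\phi_i\bigl(x(\alpha_i)+\beta(\alpha_i)\bigr),$$
where the $\phi_i:\mathbb F_q\to\mathbb F_2$ range over $\mathbb F_2$-linear maps. Then
$$P_I\subseteq P_{\alpha_i,\beta(\alpha_i)}\quad\text{for every }i\in I.\tag{3}$$

**Lemma 4** *Let $w$ be a nonzero linear map on $P$ with $w(1)=0$. For independent uniform $\alpha_1,\dots,\alpha_\kappa$, the probability that $w$ vanishes on every $P_I$ is at most $1/(4L^2)$.*

*Proof.* By passing to a nonzero coordinate, assume that $w$ takes values in $\mathbb F_2$.

The space $P$ is spanned by 1 and the products of exactly $r$ linear forms in $x+\beta$. Shorter nonempty products are included because a factor can be repeated over $\mathbb F_2$. Hence the multilinear form
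$$\Phi(\psi_1,\dots,\psi_r)=w\Bigl(x\mapsto\prod_j\psi_j(x+\beta)\Bigr)$$
on the dual space of $B$ is nonzero.

We reveal the $\alpha_i$ in order and try to fix one argument of $\Phi$ at each step, keeping the form nonzero. Before step $i$, temporarily set all free arguments but one so that the remaining linear function is nonzero. It has the form $\psi\mapsto\psi(\xi)$ for some nonzero $\xi\in B$.

If $\xi(\alpha_i)\ne0$, choose $\phi_i$ with $\phi_i(\xi(\alpha_i))=1$, and permanently fix that one argument to $x\mapsto\phi_i(x(\alpha_i))$. The form stays nonzero. Otherwise the step fails. Conditioned on the past, a failure has probability at most $h/q\le q^{-1/2}$.

After $r$ successes, at a set $I$ of steps, we have found an element of $P_I$ on which $w$ is nonzero. Fewer than $r$ successes means at least $5a+1$ failures. This has probability at most $2^\kappa q^{-(5a+1)/2}\le1/(4L^2)$. ∎

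Now let $G$ be any cluster of size at most $\rho D$. At most $D$ columns are constantly 1 on $G$, so at most $(\rho+1)D$ columns contain a 1. By (2) and Lemma 1,
$$G\text{ has fewer than }T\text{ long features and fewer than }sT\text{ short features.}\tag{4}$$
We say that $G$ *touches* a site if it contains a record of that site.

**Lemma 5** *For each $\beta$, the cluster $G$ touches fewer than $L$ sites $(\beta,z)$.*

*Proof.* Suppose that it touches $(\beta,z)$ for all $z$ in a set $A$ of cardinality $L$. Apply Lemma 4 to all differences of distinct members of $A$. By a union bound, some choice of the $\alpha_i$ makes $z\mapsto(z|_{P_I})_I$ injective on $A$.

By (3), the view at $\alpha_i$ determines all coordinates $I$ that contain $i$. By (4), the projection on these coordinates takes fewer than $T$ values. Every coordinate $I$ belongs to $r$ of the $\kappa$ projections. Shearer's inequality gives $L^r<T^\kappa$, which is false. ∎

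For a site $(\beta,z)$ touched by $G$, let $J(z)$ be the set of probes $\lambda$ such that $(\lambda,\lambda\circ z)$ is a feature of $G$. The site is *good for $G$* if some pattern is annihilated by every probe in $J(z)$, and *bad for $G$* otherwise. At a good site, that one pattern passes the tests of all records that $G$ holds there.

**Lemma 6** *At most $2T^\kappa L$ sites are bad for $G$.*

*Proof.* For each $\beta$ that has a bad site, select one. By Lemma 5, it suffices to show that at most $2T^\kappa$ sites are selected.

Given $\alpha_1,\dots,\alpha_\kappa$, call a site $(\beta,z)$ *resolved* if the following holds. For every probe feature $(\lambda,w)$ of $G$ with $w\ne\lambda\circ z$, the maps $w$ and $\lambda\circ z$ differ on some $P_{\alpha_i,\beta(\alpha_i)}$.

By (4), $G$ has at most $2L^2$ probe features. By Lemma 4 and (3), random $\alpha_i$ resolve a given site with probability at least $1/2$. Fix a choice that resolves at least half of the selected sites.

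Suppose that two resolved selected sites $(\beta,z)$ and $(\beta',z')$, with $\beta\ne\beta'$, have the same views at $\alpha_1,\dots,\alpha_\kappa$. For $\lambda\in J(z)$, the pair $(\lambda,\lambda\circ z)$ is a feature of $G$, and $\lambda\circ z$ agrees with $\lambda\circ z'$ on every $P_{\alpha_i,\beta'(\alpha_i)}$. Since $(\beta',z')$ is resolved, $\lambda\circ z=\lambda\circ z'$.

Choose a linear function $f$ with $f(\beta)\ne f(\beta')$. One of $z(f),z'(f)$ lies in $\mathcal A$ and the other in $\mathcal C$. Their sum is a pattern annihilated by all of $J(z)$, which contradicts the badness of $(\beta,z)$.

The resolved selected sites thus have distinct $\kappa$-tuples of views. By (4), there are at most $T^\kappa$ of them. ∎

*Proof of Theorem 2.* Lemma 3 gives the first claim. For the second, suppose that the formula is unsatisfiable and that all clusters of some feasible partition have size at most $\rho D$. Recall that there are at most $m|Z_0|$ clusters and exactly $|B||Z_0|$ sites. Choose a site uniformly at random.

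By Lemma 5, each cluster touches at most $|B|L$ sites. So the expected number of clusters touching our site is at most $mL$.

Call an edge *spoiled* if one of its records at our site lies in a cluster for which the site is bad. An edge is determined by $2\ell$ base vertices, each of which appears in a name probe of its records. By (4), the records of a cluster therefore involve at most $T^{2\ell}$ edges. We have $|B|=qLT^{\kappa+2\ell}$ and $m\le6\ell|E|$. By Lemma 6, the expected fraction of spoiled edges is at most
$$\frac{m\cdot2T^\kappa L\cdot T^{2\ell}}{|B|\,|E|}\le\frac{12\ell}q\le\frac16.$$

By Markov's inequality, some site is touched by at most $3mL$ clusters and has at most half of the edges spoiled. Take one pattern from each cluster for which this site is good, as in the definition of a good site. These patterns serve every unspoiled edge, contradicting Lemma 2(b). ∎

Repeated rows are not essential to the gap. Apply Theorem 2 with $2\rho$, and add one numeric column with distinct values in $[0,1]$. This changes every size by at most 1.

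## 4 The Algorithms

This section shows that neither the exponent in Theorem 1 nor its range of ratios can be improved by much. The first algorithm is an exhaustive search in the manner of Beretta et al. [2].

**Theorem 3** *On $\rho$-sparse tables, OPT-$k$-AP can be approximated within $\rho$ in time $2^{(3\rho)^{2d/\rho}}(dn)^{O(1)}$.*

*Proof.* If $\mathrm{OPT}\ge d/\rho$, a single cluster is good enough. Otherwise every optimal MBR is a subcube with at most $d/\rho$ free coordinates and at most $d/\rho$ coordinates fixed to 1. The number of such subcubes is at most $\bigl(\sum_{j\le d/\rho}\binom dj\bigr)^2\le(3\rho)^{2d/\rho}$.

Clusters with the same MBR can be merged. So we try every set of these subcubes, and decide by a flow computation whether all rows can be assigned so that each subcube receives at least $k$. We return the best partition found, counting the single cluster as a candidate. ∎

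For $\rho=1$ this solves every binary table exactly in time $2^{2^{O(d)}}n^{O(1)}$.

The second algorithm handles arbitrary numeric data with $d\ge2$. It works with a guess $D$ of OPT. Put $\mu=\lceil\sqrt{d/\log d}\,\rceil$ and $g=D/\mu$. A *shape* is a vector $t\in\mathbb Z_{\ge0}^d$ with $\sum_it_i\le2\mu$. The *box* of shape $t$ around a data point $c$ is
$$\{p:|p_i-c_i|<(t_i+1)g\text{ for all }i\}.$$
There are at most $(d+1)^{2\mu}$ shapes. Put $M=(2d+2)^{2\mu}$ and $R=\lceil2\ln M\rceil+1$.

The algorithm (Figure 1) sets aside half-sized *cores*, lets each core cover points with a few boxes, and then merges nearby cores.

> **Algorithm Core-Cover**
>
> **Input:** A table $S$, an integer $k$, and a guess $D>0$.
>
> 1. Join points at $\ell_1$-distance at most $D$. Run Steps 2–6 on each connected component.
> 2. Greedily choose a maximal family of disjoint *cores*. A core is a set of $\lceil k/2\rceil$ points that lie in one box around a data point $c$, its *center*, and are within $\ell_1$-distance $D$ of $c$.
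> 3. Choose a maximal set $U$ of data points with pairwise $\ell_\infty$-distance at least $2g$.
> 4. For each core, select at most $R+1$ boxes around its center, so that the selected boxes cover $U$.
> 5. For each point outside the cores, find a point of $U$ within $\ell_\infty$-distance $2g$. Attach the former to a core whose selected boxes cover the latter.
> 6. If there are several cores, merge them, with their attached points, in groups of two or three whose centers have pairwise $\ell_1$-distance at most $10D$.

*Figure 1. The Core-Cover algorithm.*

**Theorem 4** *For $d\ge2$, OPT-$k$-AP has a randomized algorithm that always attains ratio $O(\sqrt{d\log d})$. Its expected running time is $2^{O(\sqrt{d\log d})}$ times a polynomial in the input length.*

*Proof.* The case $\mathrm{OPT}=0$ is recognized by counting equal rows. Otherwise some pairwise $\ell_1$-distance $\delta$ satisfies $\delta\le\mathrm{OPT}\le d\delta$. We try $D=2^j\delta$ for all positive pairwise distances $\delta$ and all $0\le j\le\lceil\log d\rceil$. We abandon a guess if a step fails, and we keep the best feasible output.

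Consider a guess with $\mathrm{OPT}\le D\le2\,\mathrm{OPT}$. Each component is then a union of optimal clusters.

*One box per core suffices.* An optimal cluster lies in a box around any of its points, and within distance $D$ of that point. By maximality, fewer than $\lceil k/2\rceil$ of its points lie outside the cores. So at least $\lceil k/2\rceil$ lie inside. By Hall's theorem, the optimal clusters can be matched to distinct cores that they meet.

Suppose that an optimal cluster with side lengths $b_i$ meets a core with center $c$ in a point $o$. Its points satisfy $|p_i-c_i|\le b_i+|o_i-c_i|$, and these bounds sum to at most $2D$. Hence the cluster lies in one box around $c$.

*Step 4.* By the preceding argument, linear programming finds a probability distribution on boxes for each core, such that every point of $U$ is covered with total probability at least 1.

A box of shape $t$ contains at most $\prod(t_i+1)\le2^{2\mu}$ points of $U$. So the boxes around one center reach at most $M$ points of $U$.

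By Hall's theorem, the points of $U$ reached by at least $M$ cores can be matched to distinct cores that reach them. Each matched core selects one box to cover its point.

For the remaining points, every core draws $R$ independent boxes from its distribution. A point stays uncovered with probability at most $e^{-R}\le1/(eM^2)$. This event shares random variables with at most $M^2-1$ others.

The Moser–Tardos theorem [10] applies to events of probability at most $1/(e(\Delta+1))$ that each share variables with at most $\Delta\ge1$ others. It finds an outcome avoiding all of them, using an expected number of resamplings at most the number of events. This completes Step 4.

*Step 6.* Every point is within $\ell_1$-distance $2D$ of a center. So joining cores whose centers are within $5D$ gives a connected graph. Root a spanning tree of it. Repeatedly remove a deepest leaf together with a sibling, or with its parent if it has no sibling. If the root is left over, add it to the last pair.

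The members of each group are within tree distance 2, and each group holds at least $k$ points. A component with only one core becomes a single cluster, which also has at least $k$ points.

*The size.* For a final cluster, let $A$ be the sum of the shapes of its selected boxes and of the boxes defining its cores. Then $\sum_iA_i\le6\mu(R+2)$. In coordinate $i$, every point of the cluster is within $(A_i+3)g$ of one of the centers. The MBR of the centers has size at most $20D$. The cluster therefore has size at most
$$20D+2g\bigl(3d+6\mu(R+2)\bigr)=O\bigl(d/\mu+\mu\log d\bigr)D=O\bigl(\sqrt{d\log d}\bigr)D.$$
The expected time is polynomial in $M=2^{O(\sqrt{d\log d})}$ and the input length. ∎

## 5 Related Work and Conclusions

The problem and the bounds $5/4$ and $6d$ are due to Du et al. [6]. The 2-approximation for $r$-gather clustering [1] also yields a ratio linear in $d$. Beretta et al. [2] minimize the total number of suppressed entries over a fixed alphabet in time doubly exponential in the number of columns. Our hard instances amount to load balancing with an explicit coverage function. For general submodular functions given by an oracle, Svitkina and Fleischer [14] prove query lower bounds for load balancing. We know of no published doubly exponential lower bound for approximating OPT-$k$-AP.

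Several ingredients come from elsewhere. Compressing a formula to a logarithmic parameter is how Cygan, Pilipczuk and Pilipczuk [5] obtained their doubly exponential bound for exact edge clique cover. Section 3.2 adapts the set cover reductions of Lund and Yannakakis [9] and Feige [7]. Lemma 5 is a list-recovery statement, and projection inequalities were used for list recovery in [3]. Rounding covering programs by the local lemma appears in [13], and merging undersized groups is used for anonymization in [11]. The main new ingredient is the system of sites and views, which forces a rectangle $\rho$ times too large to act as a single pattern at almost every site it touches.

Under ETH, then, ratios up to $d^{1/2-\varepsilon}$ cost doubly exponential time, while ratio $O(\sqrt{d\log d})$ costs less than singly exponential expected time in $d$. The lower bound concerns growing $d$ and large $k$, and it makes no claim for a fixed dimension. Two questions are not settled here. One is whether the running time of Theorem 3 can be attained on tables that are not sparse. The other is whether ratio $d^{1-\varepsilon}$ is possible in time polynomial in both $n$ and $d$.
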